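# A Short Analysis of the Discrete Newton Algorithm for Submodular Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a nonnegative submodular function $f$ on $n$ elements and a direction $a\in\mathbb R^n$ with a positive entry, the discrete Newton algorithm finds the largest $\delta$ for which $\delta a$ lies in the submodular polyhedron of $f$. Goemans, Gupta and Jaillet proved that it stops within $n^2+O(n\log^2 n)$ iterations. We give a short, self-contained proof of the stronger bound $\frac34n^2+O(n^{5/3}\log n)$ for the same algorithm. In place of chains of ring families, the proof counts pairs made of a positive and a negative coordinate of $a$. One further argument lowers the bound to $\frac14n^2+O(n\log^2n)$, and an example shows that the constant $\frac14$ is optimal.

**Keywords:** Discrete Newton algorithm, submodular functions, line search, fractional combinatorial optimization

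## 1 Introduction

Fix a set $V$ of $n\ge2$ elements, a submodular function $f:2^V\to\mathbb R_+$, and a vector $a\in\mathbb R^V$ with at least one positive entry. Write $a(S)=\sum_{v\in S}a_v$. The line search problem asks for

$$\delta^*=\max\{\delta:\ \delta a(S)\le f(S)\text{ for all }S\subseteq V\}=\min_{S:\,a(S)>0}\frac{f(S)}{a(S)}.\tag{1}$$

A line search from any point $x_0$ of any submodular polyhedron takes this form once $x_0$ is subtracted from the function.

The discrete Newton algorithm, also called Dinkelbach's algorithm, approaches $\delta^*$ from above. Its *standard start* is $\delta_1=\min\{f(\{v\})/a_v: a_v>0\}$. Our upper bounds hold for every start $\delta_1\ge\delta^*$ and every choice of minimizers.

> **Algorithm 1:** Discrete Newton
>
> For $i=1,2,\dots$:
> 1. Find a minimizer $S_i$ of $k_i(S)=f(S)-\delta_i a(S)$. Put $H_i=-k_i(S_i)$ and $g_i=a(S_i)$.
> 2. If $H_i=0$, return $\delta_i$. Otherwise put $\delta_{i+1}=f(S_i)/g_i$.

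For $a\ge0$, a linear number of iterations suffices [Topkis, 1978]. For general $a$, the first strongly polynomial bound on the number of iterations was $n^2+O(n\log^2n)$, the main theorem of [Goemans et al., 2017]. Our purpose is to give a simpler proof of that theorem, in the following form.

**Theorem 1.** *For every nonnegative submodular $f$ and every $a$ with a positive entry, Algorithm 1 takes at most $\frac34n^2+O(n^{5/3}\log n)$ iterations. In particular, it takes at most $n^2+O(1)$ iterations.*

The proof of Goemans et al. divides the run into intervals and extracts from each a sequence of sets with geometrically growing values. An induction shows that each sequence generates a strictly increasing chain of ring families. The chains are then joined, and a separate extremal theorem bounds their total length. The simplest later analysis that we know is that of [Dadush et al., 2020]. It changes the algorithm by adding a look-ahead step, retains the ring family analysis, and gives $2n^2+2n+4$ iterations.

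The proof below uses no ring families and leaves the algorithm unchanged. It tracks about $n^2/4$ pairs of elements. If three consecutive iterations pass and no pair is separated for the last time, then $g_i$ must fall noticeably, and by the pigeonhole principle this happens rarely.

Several ingredients come from earlier work, and we prove all that we use. Bounding a submodular function on a union of intersections is the idea of Lemma 6 in [Goemans et al., 2017]. The new point in our Lemma 1 is that a minimizer need not be reconstructed exactly, so that pairs of equal sign can be ignored. Inequality (3) and Goemans's $O(n\log n)$ bound on halving sequences of subset sums both appear in [Radzik, 1998]. We derive the latter by the classical counting argument for distinct subset sums. Charging iterations to source–sink pairs occurs in the analysis of a modified Newton method for quickest transshipments in [Kamiyama, 2026], which builds on [Schlöter et al., 2022]. There the pair is supplied by a property of network flows.

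Section 2 contains the only use of submodularity in the proof of Theorem 1, and that proof ends in Section 3.1. The remaining sections are a supplement. Section 3.2 improves the bound to $\frac14n^2+O(n\log^2n)$, and Section 4 gives instances that take $\lfloor n^2/4\rfloor+1$ iterations. Whether quadratically many iterations can occur was left open in [Goemans et al., 2017] and studied in [Artemova and Yu, 2022].

## 2 Separated pairs

Let $V^+=\{v:a_v>0\}$ and $V^-=\{v:a_v<0\}$, and let $\star$ be a symbol outside $V$. A *pair* is an element of $V^+\times(V^-\cup\{\star\})$. The number of pairs is

$$N=|V^+|\,(|V^-|+1)\le (n+1)^2/4 .$$

A set $S\subseteq V$ *separates* the pair $(u,v)$ if $u\in S$ and $v\notin S$. Let $E(S)$ be the set of pairs that $S$ separates.

**Lemma 1.** *Let $\delta\le\delta'$, and let $H$ be a constant such that $\varphi(X)=f(X)-\delta a(X)+H$ is nonnegative for all $X\subseteq V$. Let $S$ be a minimizer of $f-\delta'a$ with $a(S)>0$. For each $e\in E(S)$, let $U_e$ be any set that separates $e$. Then*

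$$\varphi(S)\le\sum_{e\in E(S)}\varphi(U_e).$$

*Proof.* Put

$$R=\bigcup_{u\in S\cap V^+}\ \ \bigcap_{v:\,(u,v)\in E(S)}U_{(u,v)} .$$

No index set here is empty, because $a(S)>0$ and $v=\star$ always qualifies. Since $\varphi$ is submodular and nonnegative, both $\varphi(X\cup Y)$ and $\varphi(X\cap Y)$ are at most $\varphi(X)+\varphi(Y)$. Hence $\varphi(R)\le\sum_{e\in E(S)}\varphi(U_e)$.

The set $R$ contains $S\cap V^+$ and avoids $V^-\setminus S$, so $a(R)\ge a(S)$. By the optimality of $S$,

$$f(R)-f(S)\ \ge\ \delta'\,(a(R)-a(S))\ \ge\ \delta\,(a(R)-a(S)).$$

This says that $\varphi(S)\le\varphi(R)$. □

## 3 Analysis of the algorithm

Suppose that $\delta_i\ge\delta^*$. By (1) we have $\delta_i\ge0$ and $H_i\ge0$, and $H_i=0$ forces $\delta_i=\delta^*$. If $H_i>0$, then $\delta_ig_i>f(S_i)\ge0$, so $g_i>0$ and $\delta^*\le\delta_{i+1}<\delta_i$. There are finitely many ratios $f(S)/a(S)$, so the algorithm stops, say in iteration $t+1$.

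For $i,j\le t$, the definition of $\delta_{j+1}$ gives

$$k_i(S_j)=g_j(\delta_{j+1}-\delta_i),\qquad\text{and in particular}\qquad H_j=g_j(\delta_j-\delta_{j+1}).\tag{2}$$

For $i<t$ we therefore have $-H_i\le k_i(S_{i+1})=-H_{i+1}-H_i\,g_{i+1}/g_i$, that is,

$$\frac{H_{i+1}}{H_i}\ \le\ \varepsilon_i:=1-\frac{g_{i+1}}{g_i}.\tag{3}$$

Thus $g_1>\dots>g_t>0$. The relative decreases $\varepsilon_i$ have a small sum.

**Lemma 2.** $\sum_{i<t}\varepsilon_i=O(n\log n)$.

*Proof.* Cut $1,\dots,t$ into blocks, opening a new block as soon as $g_i$ is at most half of its value at the start of the current block. In a block that starts with the value $G$, we have $\varepsilon_i\le 2(g_i-g_{i+1})/G$. So each block contributes at most $2$ to the sum.

Let $T_1,\dots,T_m$ be the sets $S_i$ that open the blocks. Each $a(T_r)$ exceeds the sum of all later ones, so the $2^m$ numbers $\sum_{r\in I}a(T_r)$, for $I\subseteq\{1,\dots,m\}$, are distinct. The corresponding sums of incidence vectors $\sum_{r\in I}\chi_{T_r}$ are then distinct too, and they lie in $\{0,\dots,m\}^V$. Hence $2^m\le(m+1)^n$, which gives $m=O(n\log n)$. □

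### 3.1 Proof of Theorem 1

For a pair $e$, let $\ell(e)$ be the last $i\le t$ such that $S_i$ separates $e$, or $0$ if there is none. Let $j+2\le i\le t$. By (2) and monotonicity, $k_i(S_j)\ge g_{j+1}(\delta_{j+1}-\delta_{j+2})=H_{j+1}$. Lemma 1 with $\varphi=k_i+H_i$, $S=S_j$ and $U_e=S_{\ell(e)}$ therefore gives

$$H_{j+1}\ \le\ NH_i+\sum_{e\in E(S_j)}k_i(S_{\ell(e)}).\tag{4}$$

Let $J$ be the set of iterations $j\le t-4$ such that no pair has $\ell(e)\in\{j,j+1,j+2\}$. Each pair excludes at most three iterations, so $t\le 3N+4+|J|$.

Take $j\in J$ and $i=j+4$. Every $e\in E(S_j)$ has $\ell(e)\ge j$, hence $\ell(e)\ge j+3$, and so $k_i(S_{\ell(e)})\le0$ by (2). Thus (4) yields $H_{j+1}\le NH_{j+4}$. By the AM–GM inequality and (3),

$$\frac{\varepsilon_{j+1}+\varepsilon_{j+2}+\varepsilon_{j+3}}{3}\ \ge\ \Big(\frac{H_{j+4}}{H_{j+1}}\Big)^{1/3}\ \ge\ N^{-1/3}.$$

Summing over $j\in J$ gives $|J|\le N^{1/3}\sum_{i<t}\varepsilon_i$. By Lemma 2,

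$$t\ \le\ 3N+4+O(N^{1/3}\,n\log n)\ \le\ \tfrac34n^2+O(n^{5/3}\log n).\qquad\square$$

### 3.2 A sharper upper bound

The proof above charges three iterations to each pair. If we look further ahead, one iteration per pair is enough.

**Theorem 2.** *For every nonnegative submodular $f$ and every $a$ with a positive entry, Algorithm 1 takes at most $|V^+||V^-|+O(n\log^2n)\le\frac14n^2+O(n\log^2n)$ iterations.*

*Proof.* We assign slots to the pairs as in linear probing [Konheim and Weiss, 1966]. Take the pairs in any order, and give each pair $e$ the largest integer $s(e)\le\ell(e)$ not yet assigned, allowing negative integers. Call an iteration $j$ *free* if it is nobody's slot. If $j$ is free and $e\in E(S_j)$, then $j$ was available to $e$, so $j<s(e)\le\ell(e)$. As the slots are distinct,

$$\sum_{e\in E(S_j)}5^{\,j-\ell(e)}<\sum_{r\ge1}5^{-r}=\frac14.\tag{5}$$

Let $L=1+\lceil\log_5(2N)\rceil\ge2$. We claim that every free $j\le t-L$ satisfies $\varepsilon_j+\dots+\varepsilon_{j+L-1}>\frac15$.

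Suppose not, and put $i=j+L$. Then $g_i/g_j=\prod_{m=j}^{i-1}(1-\varepsilon_m)\ge\frac45$, and (3) gives $H_{m+1}\le H_m/5$ for $j\le m<i$. In particular, $NH_i\le H_{j+1}/2$. For $j<l<i$, (2) gives

$$k_i(S_l)=\sum_{m=l+1}^{i-1}\frac{g_l}{g_m}H_m\ \le\ \frac54\sum_{m>l}5^{\,j+1-m}H_{j+1}\ \le\ 2\cdot5^{\,j-l}H_{j+1}.$$

The final bound also holds for $i\le l\le t$, where $k_i(S_l)\le0$. By (5), the right side of (4) is then less than $H_{j+1}/2+H_{j+1}/2$. This contradiction proves the claim.

At least $t-L-N$ iterations $j\le t-L$ are free. Summing the claim over them gives $t-L-N\le5L\sum_{m<t}\varepsilon_m$, which is $O(n\log^2n)$ by Lemma 2. Finally, $N\le|V^+||V^-|+n$. □

## 4 A matching lower bound

The leading term of Theorem 2 cannot be improved.

**Theorem 3.** *For every $n\ge2$ there are a nonnegative submodular $f$ with $f(\emptyset)=0$ and a direction $a$ on which Algorithm 1, with the standard start, takes $\lfloor n^2/4\rfloor+1$ iterations.*

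**Construction.** Let $p=\lfloor n/2\rfloor$, $q=\lceil n/2\rceil$ and $V=\{u_1,\dots,u_p,v_1,\dots,v_q\}$. Set $a_{u_1}=pq+1$, set $a_{u_x}=1$ for $x\ge2$, and set $a_{v_y}=-p$ for all $y$. The *grid sets*

$$T_{xy}=\{u_1,\dots,u_x\}\cup\{v_1,\dots,v_y\}\qquad(0\le x\le p,\ 0\le y\le q)$$

are closed under union and intersection. For $x\ge1$ we have $a(T_{xy})=p(q-y)+x$, so each of $1,\dots,pq+1$ is the $a$-value of a grid set.

For integers $s$, let $F(s)=s\cdot s!$ if $s\ge0$ and $F(s)=0$ otherwise. This function is convex on the integers, because $F(s+1)\ge2F(s)\ge0$ for all $s$. Let $\overline S$ be the smallest grid set containing $S$, and define

$$f(S)=F(a(\overline S))+K\,|\overline S\setminus S|,$$

where $K$ exceeds both $F(a(X))$ and $(pq+1)!\,a(X)$ for all $X\subseteq V$. The penalty term is the usual device for extending a submodular function from a lattice of sets; see [Schrijver, 2003, Chapter 49].

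*Proof of Theorem 3.* Clearly $f\ge0$ and $f(\emptyset)=0$. To check submodularity, take incomparable grid sets $T=T_{xy}$ and $T'=T_{x'y'}$, say with $x>x'$ and $y<y'$. The numbers $a(T\cap T')$ and $a(T\cup T')$ lie between $a(T')$ and $a(T)$, and their sum is $a(T)+a(T')$. By the convexity of $F$, the function $w(T)=F(a(T))+K|T|$ is submodular on the grid sets. By the choice of $K$, it is also increasing on them. Since $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$, it follows that $f(S)=w(\overline S)-K|S|$ is submodular on $2^V$.

A set $S$ outside the grid has $f(S)\ge K$, so $f(S)-\delta a(S)>0$ whenever $0\le\delta\le(pq+1)!$. The only singleton in $V^+$ that is a grid set is $\{u_1\}$, so the standard start is $\delta_1=(pq+1)!$.

Suppose that $\delta_i=(m+1)!$ with $1\le m\le pq$. Since $F(m)<\delta_i$ and $F(m+1)\ge2\delta_i$, we have

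$$F(m)-F(m-1)<\delta_i<F(m+1)-F(m).$$

Hence $s=m$ is the unique integer minimizer of $F(s)-\delta_is$, and the minimum is negative. So $S_i$ is a grid set with $a(S_i)=m$, and $\delta_{i+1}=F(m)/m=m!$.

The iterates are therefore $(pq+1)!,\ (pq)!,\ \dots,\ 1!$. The algorithm stops at $\delta=1$, because $F(s)\ge s$ for all $s$. It has then made $pq+1=\lfloor n^2/4\rfloor+1$ iterations. □

## 5 Open question

The worst-case number of iterations lies between $\lfloor n^2/4\rfloor+1$ and $\frac14n^2+O(n\log^2n)$. Does Algorithm 1 always stop within $|V^+||V^-|+O(n)$ iterations? Such a bound would include the linear bound for nonnegative directions as a special case.

## References

[Artemova and Yu, 2022] Artemova, E. and Yu, C. (2022). Lower bounds on the discrete Newton's algorithm for the submodular line search problem. SPUR+ paper, Massachusetts Institute of Technology.

[Dadush et al., 2020] Dadush, D., Koh, Z. K., Natura, B., and Végh, L. A. (2020). An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *arXiv:2004.08634*.

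[Goemans et al., 2017] Goemans, M. X., Gupta, S., and Jaillet, P. (2017). Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization (IPCO)*. Springer.

[Kamiyama, 2026] Kamiyama, N. (2026). A simple discrete Newton method for the quickest transshipment problem. *arXiv:2611.07369*.

[Konheim and Weiss, 1966] Konheim, A. G. and Weiss, B. (1966). An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 14(6):1266–1274.

[Radzik, 1998] Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, pages 429–478. Springer.

[Schlöter et al., 2022] Schlöter, M., Skutella, M., and Tran, K. V. (2022). A faster algorithm for quickest transshipments via an extended discrete Newton method. In *ACM-SIAM Symposium on Discrete Algorithms (SODA)*, pages 90–102.

[Schrijver, 2003] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

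[Topkis, 1978] Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321.
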